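# From Algebraic Rank Estimation to Generic Tensor Decomposition in Any Order: Model, Algorithm, and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the CP rank of a tensor is usually treated as an easier task than computing its CP decomposition. For generic noise-free tensors, we reduce decomposition to algebraic rank estimation, with an explicit loss in rank. Let $f$ be any nonzero polynomial that vanishes on the tensors of CP rank at most $s$, in any order and any format with $M$ entries. Using $f$ only as a black box, we recover the rank and the components of a generic tensor of rank $r$ whenever $2r+3\lceil\sqrt{2M}\rceil\le s$. The algorithm takes one matrix diagonalization and a number of real arithmetic operations polynomial in $M$ and $\deg f$.

When $4r+5\lceil\sqrt{2M}\rceil\le s$, the same algorithm works for every basis-invariant additive model, on ordinary or partially symmetric tensors, whose terms are determined by their symmetries. Examples are symmetric CP, rank-$(L,L,1)$ block terms, products of independent linear forms, and powers of quadratic forms. A loss of order $\sqrt M$ is necessary in this generality. For CP decomposition of large cubical tensors of order $N\ge3$, we remove it and reach $r\le 2^{-N-6}s$. Finally, any algebraic computation tree that distinguishes almost all sums of $s$ terms from almost all sums of some larger number of terms yields a decomposition algorithm for the same ranks, with polynomial overhead and arbitrarily small error.

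## 1 Introduction

The CP decomposition expresses a tensor $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_N}$ as

$$\mathcal X=[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!]=\sum_{i=1}^r\mathbf a^{(1)}_i\circ\cdots\circ\mathbf a^{(N)}_i .$$

The least possible $r$ is the CP rank. In chemometrics, the terms describe the constituents of a mixture and $r$ counts them [14].

Most solvers need $r$ as an input. Wang, Bai, Chen and Zhao [20] observed that, for factor matrices with at least $\operatorname{rank}_{cp}(\mathcal X)$ columns,

$$\operatorname{rank}_{cp}(\mathcal X)=\min\big\{\|\mathbf A^{(N)}\|_{2,0}\ :\ \mathcal X=[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!],\ \|\mathbf a_i^{(j)}\|=1\text{ for }j<N\big\},\tag{1}$$

where $\|\cdot\|_{2,0}$ counts nonzero columns. From this they built a model that finds the rank and the factors together, later extended to incomplete data [4]. The more common practice is to estimate the rank first and fit afterwards. This presumes that the optimal value of (1) is cheaper to obtain than a minimizer. Both are NP-hard to obtain in the worst case [10], so we compare them on generic tensors.

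The known algorithms for the two tasks reach similar ranks. For cubical tensors of side $n$, an unfolding reveals ranks up to $n^{\lfloor N/2\rfloor}$, and Johnston, Lovitz and Vijayaraghavan [11] decompose up to a constant fraction of this. For $N=3$, Kothari, Moitra and Wein [15] solve both tasks up to rank $(2-\epsilon)n$, while describing rank detection as the easier one in general. Kayal and Saha [13] and Garg, Kayal and Saha [8] turn particular lower bounds for sums of products and sums of powers into decomposition algorithms.

In each of these works, the rank test is the rank of a matrix that depends linearly on the tensor, and the decomposition is extracted from that matrix. The arguments do not cover other tests, such as the nonlinear equations of [5]. For Boolean circuits, natural proofs of lower bounds give learning algorithms whatever their form [3]. The algebraic counterpart of a natural proof is an efficiently computable polynomial that vanishes on all objects of low complexity [6, 9]. We therefore ask: *does every algebraic method of estimating the rank already contain a method of computing the decomposition?*

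We answer this affirmatively for generic exact data, up to a loss in rank. The paper makes three contributions.

- We give one algorithm for all additive models that are invariant under changes of basis and whose terms are determined by their symmetries. From evaluations of an arbitrary nonzero polynomial vanishing on sums of $s$ terms, it recovers a generic sum of $r$ terms when $4r+5\lceil\sqrt{2M}\rceil\le s$. Here $M$ is the dimension of the tensor space. For ordinary tensors, $2r+3\lceil\sqrt{2M}\rceil\le s$ suffices. The constants do not depend on the order, the format or the model (Theorem 4.4).
- For CP decomposition, the output is a global minimizer of (1). For cubical tensors of order $N\ge3$ and side $n\ge2\cdot4^N$, the additive loss can be removed, and every $r\le2^{-N-6}s$ is reached (Corollary 5.1 and Theorem 5.3).
- We extend the reduction to programs made of arithmetic operations and sign tests, with no bound on degrees and with arbitrarily small output error. It suffices that the program estimate the rank within a constant factor for almost every input (Theorem 5.4).

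The gradients of the polynomial at padded copies of the input cut out a subspace that contains the unknown terms. This subspace may be much larger than their span, and we do not try to identify it. We prove instead that it splits along the terms in a way that commutes with infinitesimal changes of basis. This gives a linear system whose solutions have the terms as eigenvectors.

Section 2 fixes notation and Section 3 introduces the model. Section 4 presents and analyzes the algorithm. Section 5 applies it to CP decomposition and to rank estimators, and Section 6 concludes.

## 2 Preliminaries

We work in

$$\mathbb V=\operatorname{Sym}^{d_1}\mathbb R^{n_1}\otimes\cdots\otimes\operatorname{Sym}^{d_N}\mathbb R^{n_N},\qquad n_j\ge2,\quad d_j\ge1,$$

and identify $\operatorname{Sym}^d\mathbb R^n$ with the forms of degree $d$ in $n$ variables. Ordinary tensors are the case where every $d_j=1$. Put

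$$M=\dim\mathbb V,\qquad \ell=\lceil\sqrt{2M}\rceil,\qquad \theta=\begin{cases}1&\text{if every }d_j=1,\\3&\text{otherwise.}\end{cases}$$

The group $G=\prod_j GL_{n_j}(\mathbb R)$ acts on $\mathbb V$ by changes of basis, and this action includes all positive scalings. Its Lie algebra $\mathfrak g=\bigoplus_j\mathbb R^{n_j\times n_j}$ acts by $\xi v=\frac{d}{dt}e^{t\xi}v\big|_{t=0}$. For ordinary tensors, $\xi\mathcal X=\sum_j\mathcal X\times_j\xi_j$. Some element of $\mathfrak g$ acts as the identity.

Let $G_0=\prod_jSL_{n_j}(\mathbb R)$. The space $\mathbb V$ is irreducible under $G_0$. By Weyl's theorem, every continuous finite-dimensional representation of $G_0$ is a direct sum of irreducible ones [7].

**Lemma 2.1.** *Every irreducible $G_0$-summand of $\operatorname{Hom}(\mathfrak g,\mathbb V)$ has dimension at least $M/\theta$.*

*Proof.* Since $\mathfrak g$ is self-dual, it suffices to decompose $\mathbb R^{n\times n}\otimes\operatorname{Sym}^d\mathbb R^n$ in one mode. By Pieri's rule [7], the summands have highest weights $(d)$ (twice), $(d+1,0,\dots,0,-1)$, $(d,1,0,\dots,0,-1)$ and $(d-1,1)$. Their dimensions, divided by that of $\operatorname{Sym}^d\mathbb R^n$, are

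$$1,\qquad \frac{n(n+d)}{d+1}-1,\qquad \frac{nd(n-2)(n+d)}{(d+1)(n+d-1)},\qquad\frac{(n-1)(d-1)}{n+d-1},$$

where zero means that the summand is absent. Each of the first three is zero or at least $1$. The last is zero for $d=1$ and at least $1/3$ for $d\ge2$. ∎

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. A family of subspaces is *rational* if it generically has a basis of rational functions of the parameters. Kernels of rational matrices are rational families, and so are sums and intersections of rational families. Their dimensions are generically constant. We often use the following *exchange principle*: a family depending on $(x_1,\dots,x_k)$ that is generically unchanged when any one $x_i$ is replaced is generically constant.

For a tuple $S$, we write $|S|$ for its length, $S+y$ for the tuple with $y$ appended, and $S-x$ for the tuple with the entry $x$ deleted.

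As in [11, 15], algorithms use exact real arithmetic and may diagonalize a matrix. They may also draw standard Gaussian numbers.

## 3 An additive decomposition model

A *term model* is a nonzero polynomial map $\phi:\mathbb P\to\mathbb V$, where $\mathbb P$ is a finite-dimensional real representation of $G$ and $\phi(gx)=g\phi(x)$. Its values are called *terms*. We write

$$\Phi(x_1,\dots,x_k)=\phi(x_1)+\cdots+\phi(x_k),\qquad \Sigma_k=\Phi(\mathbb P^k).$$

A nonzero tensor $v$ is *determined by its symmetries* if

$$\{w\in\mathbb V:\ \xi w=0\text{ for every }\xi\in\mathfrak g\text{ with }\xi v=0\}=\mathbb Rv.\tag{2}$$

This is the infinitesimal form of a notion from geometric complexity theory [17]. The model is *rigid* if $\phi(x)$ satisfies (2) for generic $x$. Rigidity concerns a single term, and can be checked by linear algebra.

**Proposition 3.1.** *The following models are rigid.*

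1. *Tensor products whose $j$-th factor is $\mathbf a_1^{e_1}\cdots\mathbf a_p^{e_p}$, with $p\le n_j$ free vectors and fixed exponents summing to $d_j$. This includes CP, symmetric and partially symmetric CP, and products of $d\le n$ linear forms.*
2. *Block terms $(\mathbf A\mathbf B^\top)\circ\mathbf a^{(3)}\circ\cdots\circ\mathbf a^{(N)}$, where $\mathbf A$ and $\mathbf B$ have $L\le\min\{n_1,n_2\}$ columns.*
3. *Powers $q^{d/2}\in\operatorname{Sym}^d\mathbb R^n$ of quadratic forms, for even $d$.*

*Proof.* Condition (2) is invariant under $G$, so we may choose convenient bases.

In case 1, the term is a monomial with exponent vector $\mathbf e$. A diagonal $\xi$ with diagonal $\mathbf t$ multiplies the monomial with exponent vector $\mathbf b$ by $\langle\mathbf t,\mathbf b\rangle$. If every $\mathbf t\perp\mathbf e$ annihilates $w$, then each monomial of $w$ has $\mathbf b$ parallel to $\mathbf e$. Comparing degrees gives $\mathbf b=\mathbf e$.

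In case 2, the term is $\mathbf I_L\circ\mathbf e_1\circ\cdots\circ\mathbf e_1$. The diagonal matrices supported on the unused coordinates force $w=\mathbf C\circ\mathbf e_1\circ\cdots\circ\mathbf e_1$ with $\mathbf C\in\mathbb R^{L\times L}$. The elements $(\xi,-\xi^\top,0,\dots,0)$ then force $\mathbf C$ to commute with every $L\times L$ matrix $\xi$.

In case 3, we extend scalars to $\mathbb C$ and take $q=\sum z_i^2$. A form annihilated by all $z_i\partial_j-z_j\partial_i$ is constant on real spheres, so it is a multiple of $q^{d/2}$. ∎

An *equation for $\Sigma_s$* is a nonzero polynomial on $\mathbb V$ that vanishes on $\Sigma_s$. Scaling terms toward zero shows that it also vanishes on $\Sigma_k$ for $k\le s$. The terms span $\mathbb V$ by irreducibility, so an equation can exist only if $s<M$.

An equation may vanish to high order. The next lemma removes this difficulty.

**Lemma 3.2.** *Let $f$ be an equation for $\Sigma_s$, and let $\mu\ge1$ be the least order of a partial derivative of $f$ that is not identically zero on $\Sigma_s$. For generic $(S,\mathcal E)\in\mathbb P^s\times\mathbb V$, the polynomial $t\mapsto f(\Phi(S)+t\mathcal E)$ has a zero of order exactly $\mu$ at $0$. For such an $\mathcal E$, let $f_1(v)$ be the coefficient of $t^{\mu-1}$ in $f(v+t\mathcal E)$. Then*

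$$f_1\equiv0\text{ on }\Sigma_s,\qquad\nabla f_1\not\equiv0\text{ on }\Sigma_s,\qquad f_1\not\equiv0\text{ on }\Sigma_{s+1}.$$

*Proof.* The order of the zero and the first property follow from Taylor's formula. The number $\langle\nabla f_1(\Phi(S)),\mathcal E\rangle$ is $\mu$ times the coefficient of $t^\mu$, which gives the second property. If $f_1$ vanished on $\Sigma_{s+1}$, then $f_1(\Phi(S)+t\phi(y))=0$ for all $t>0$ and all $y$. The gradient at $\Phi(S)$ would be orthogonal to every term, and hence zero. ∎

## 4 A decomposition algorithm from a single equation

### 4.1 The algorithm

Fix $f_1$ as in Lemma 3.2. For $\mathcal X\in\Sigma_r$, define

$$\mathbb K(\mathcal X)=\big\{w\in\mathbb V:\ \langle\nabla f_1(g\mathcal X+\Phi(Y)),\,g\xi w\rangle=0\ \text{ for all }g\in G,\ \xi\in\mathfrak g,\ Y\in\mathbb P^{s-r}\big\}.\tag{3}$$

*Every term of every $r$-term decomposition of $\mathcal X$ lies in $\mathbb K(\mathcal X)$.* Indeed, replacing one term $v$ by $e^{t\xi}v$ keeps $g\mathcal X+\Phi(Y)$ in $\Sigma_s$, and we differentiate at $t=0$. This is the easy half of Terracini's lemma.

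A linear map $\alpha:\mathbb K(\mathcal X)\to\mathbb V$ is *admissible* if

$$\sum_t\xi_tw_t=0\quad\Longrightarrow\quad\sum_t\xi_t\,\alpha(w_t)=0\qquad(\xi_t\in\mathfrak g,\ w_t\in\mathbb K(\mathcal X)).\tag{4}$$

It is enough to let the $\xi_t$ be a fixed basis of $\mathfrak g$, so (4) is a linear system for $\alpha$ of size polynomial in $M$.

> **Algorithm 1.** Decomposition from an equation $f$ for $\Sigma_s$
>
> **Preprocessing.** Draw $S$ and $\mathcal E$, find $\mu$ by interpolation, and define $f_1$ as in Lemma 3.2.
>
> **Input.** A tensor $\mathcal X$.
>
> 1. Draw $y_1,\dots,y_s\in\mathbb P$. Find the least $t$ with $f_1(\mathcal X+\Phi(y_1,\dots,y_t))\ne0$, and set $r=s+1-t$.
> 2. Draw $M$ pairs $(g,Y)$, and compute $\mathbb K(\mathcal X)$ from the corresponding equations in (3).
> 3. Solve (4), and let $\alpha$ be a random linear combination of a basis of solutions.
> 4. Diagonalize $\alpha$ on the span of $\mathcal X,\alpha\mathcal X,\dots,\alpha^{r-1}\mathcal X$.
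> 5. **Return** $r$ and the components of $\mathcal X$ in the eigenspaces.

**Remark.** Step 3 is related to the adjoint algebras of [8] and to the use of Lie algebras in [12]. Here $\alpha$ takes values in all of $\mathbb V$ and need not preserve its domain. For this reason we do not need $\mathbb K(\mathcal X)$ to be a direct sum of pieces belonging to the individual terms.

### 4.2 Analysis of Algorithm 1

We must show that there are enough admissible maps. To do so, we study how subspaces such as (3) grow when terms are added. In this subsection all tuples are generic.

Fix $1\le r<s$ and a finite-dimensional irreducible representation $\mathbb U$ of $G_0$. Consider a rational family of subspaces $\mathbb W(I)\subseteq\mathbb U$, for $I\in\mathbb P^r$, that is independent of the order of $I$ and satisfies $\mathbb W(gI)=g\mathbb W(I)$ for $g\in G_0$. Extend it to longer tuples by

$$\mathbb W(S)=\sum_{I\subseteq S,\ |I|=r}\mathbb W(I).$$

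We call $\mathbb W$ a *system* if $\mathbb W(S)\ne\mathbb U$ for $|S|=s$. Let $D(k)=\dim\mathbb W(S)$ for $|S|=k$, and let $\Delta(k)=D(k)-D(k-1)$.

A level $m$ with $r<m<s$ is *stable* if, for distinct entries $x,y$ of $S$,

$$\mathbb W(S-x)+\mathbb W(S-y)=\mathbb W(S)\qquad\text{when }|S|\in\{m,m+1\},\tag{5}$$

$$\mathbb W(S-x)\cap\mathbb W(S-y)=\mathbb W(S-x-y)\qquad\text{when }|S|=m+1.\tag{6}$$

The first lemma finds a stable level. Its proof adapts the stationarity arguments used for secant varieties in [1, 19].

**Lemma 4.1.** *Let $\mathbb W$ and $\mathbb W'$ be systems in $\mathbb U$. Put $H=\dim\mathbb U$ and $\ell_H=\lceil\sqrt{2H}\rceil$, and suppose that $s\ge r+3\ell_H$. Then some level $m$ is stable for both systems and satisfies*

$$\Delta(m)<\frac{H}{s-r-2\ell_H},\qquad m\Delta(m)-D(m)\le(r+\ell_H)\Delta(m).\tag{7}$$

*Proof.* We first show that the identity in (5) holds for $|S|=k$ whenever $\Delta(k)<k-r$. Fix $x\in S$ and put $\mathbb E=\mathbb W(S)/\mathbb W(S-x)$. For $x\in J\subseteq S$ with $|J|=t\ge r$, let $\mathbb E_J$ be the image of $\mathbb W(J)$ in $\mathbb E$. Its dimension $e_t$ depends only on $t$, and

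$$0\le e_r\le\cdots\le e_k=\Delta(k)<k-r.$$

Hence $e_t=e_{t+1}$ for some $t<k$. If two such sets $J,J'$ of size $t$ differ in one entry, then $\mathbb E_J=\mathbb E_{J\cup J'}=\mathbb E_{J'}$. So all the $\mathbb E_J$ with $|J|=t$ coincide. They sum to $\mathbb E$, so each equals $\mathbb E$. Choosing $J$ with $y\notin J$ proves the identity.

Once the identity holds at a level $k>r$, it holds at all higher levels, because an $r$-subset containing $x$ and $y$ lies in a $k$-subset containing both. If it failed at all the levels $r+1,\dots,r+\ell_H$, then $D(r+\ell_H)\ge1+2+\cdots+\ell_H>H$, which is impossible. It therefore holds for both systems at every level $k\ge k_0:=r+\ell_H$.

For $|S|=k+1$ with $k\ge k_0$, the intersection in (6) has dimension $2D(k)-D(k+1)$ and contains $\mathbb W(S-x-y)$. Thus $\Delta(k+1)\le\Delta(k)$, with equality exactly when $k$ is stable. Consequently

$$(k-k_0)\Delta(k)\le D(k)<H.\tag{8}$$

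The same holds for the increments $\Delta'$ of $\mathbb W'$. At $k=s-\ell_H\ge k_0+\ell_H$, we get $\Delta(k)+\Delta'(k)<2H/\ell_H\le\ell_H$. This nonnegative integer cannot decrease strictly $\ell_H$ times. Hence some $m$ with $s-\ell_H\le m<s$ is stable for both systems, and (8) gives (7). ∎

At a stable level, we can split $\mathbb W(S)$ along the entries of $S$. The idea is suggested by the semilinear representation theory of the infinite symmetric group [18], but we have only finitely many levels and argue directly.

Let $m$ be stable. For $|S|\in\{m,m+1\}$, let $\mathbb H(S)$ be the space of collections $(h;(\psi_x)_{x\in S})$ with

$$h\in\mathbb U^*,\qquad\psi_x\in\mathbb W(S)^*,\qquad\psi_x|_{\mathbb W(S-x)}=0,\qquad\sum_{x\in S}\psi_x=h|_{\mathbb W(S)}.$$

For $|Y|=m-1$, elements of $\mathbb H(Y+x)$ and $\mathbb H(Y+x')$ *match* if they have the same $h$ and, for each $y\in Y$, their functionals $\psi_y$ agree on $\mathbb W(Y)$.

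A *coherent family* assigns an element of $\mathbb H(S)$ to generic $S\in\mathbb P^m$, rationally and independently of the order of $S$, so that the values at $Y+x$ and $Y+x'$ match. Families that agree generically are identified. They form a vector space $\mathbb H$, on which $g\in G_0$ acts by replacing $h$ with $h\circ g^{-1}$ and $\psi_x(S)$ with $\psi_{g^{-1}x}(g^{-1}S)\circ g^{-1}$. The functional $h$ is constant in a coherent family. Let $\mathbb H_0$ be the invariant subspace on which $h=0$.

**Lemma 4.2.** *Let $m$ be stable for a system $\mathbb W$.*

*(i) We have $\dim\mathbb H_0\le m\Delta(m)-D(m)$.*

*(ii) For $|S|=m$ and $x\in S$, there are linear maps $P_x(S):\mathbb W(S)\to\mathbb U$, rational in $S$ and independent of its order, such that*

- *(a) $\sum_{x\in S}P_x(S)w=w$, and $P_x(S)$ vanishes on $\mathbb W(S-x)$;*
- *(b) $P_y(Y+x)$ and $P_y(Y+x')$ agree on $\mathbb W(Y)$ for $y\in Y$;*
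- *(c) $P_{gx}(gS)\,g=g\,P_x(S)$ for $g\in G_0$.*

*(iii) The range of $P_x(S)$ is a rational family $\mathbb F(x)$ depending only on $x$. It satisfies $\dim\mathbb F(x)\le\Delta(m)$ and $\mathbb F(gx)=g\mathbb F(x)$. Moreover, $\mathbb W(I)\subseteq\sum_{x\in I}\mathbb F(x)$ for $|I|=r$.*

*Proof.* **Step 1: the map $\mathbb H(S)\to\mathbb U^*$ is onto.** Put $\mathbb J(S)=\bigcap_{x\in S}\mathbb W(S-x)$. For $|S|=m$, identity (6) gives

$$\mathbb J(S+y)=\bigcap_{x\in S}\big(\mathbb W(S)\cap\mathbb W(S-x+y)\big)=\mathbb J(S).$$

By the exchange principle, $\mathbb J(S)$ is a fixed subspace. It is invariant and proper, so it is zero. The annihilators of the spaces $\mathbb W(S-x)$ therefore sum to $\mathbb W(S)^*$, and each has dimension $\Delta(m)$. Hence $\mathbb H(S)\to\mathbb U^*$ is onto, with kernel of dimension $m\Delta(m)-D(m)$.

**Step 2: matching is a linear bijection.** For $|S|=m$, the restriction $\mathbb H(S+y)\to\mathbb H(S)$ is bijective. Indeed, by (5) and (6), each $\psi_x$ has exactly one extension to $\mathbb W(S+y)$ that vanishes on $\mathbb W(S-x+y)$. Then $\psi_y=h-\sum_{x\in S}\psi_x$ is forced, and it vanishes on $\mathbb W(S)$.

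Extending to $Y+x+x'$ and restricting shows that every element of $\mathbb H(Y+x)$ has a match in $\mathbb H(Y+x')$. The match is unique. By (5) at level $m$, each $\psi_y$ with $y\in Y$ is determined by its restriction to $\mathbb W(Y)$, and then $h$ determines $\psi_{x'}$.

**Step 3: proof of (i).** Take any finite-dimensional subspace of $\mathbb H$ and a generic $S_0\in\mathbb P^m$. If a family in this subspace vanishes at $S_0$, then it vanishes at generic $S$, by Step 2 and replacing one entry at a time. So evaluation at $S_0$ is injective on the subspace. With Step 1, this proves (i) and shows that $\mathbb H$ is finite-dimensional.

**Step 4: the map $\mathbb H\to\mathbb U^*$ is onto.** Call two $m$-sets adjacent if they differ in one entry. Three pairwise adjacent sets either contain a common $(m-1)$-set or lie in a common $(m+1)$-set. Matching is transitive on such a triangle: by definition in the first case, and by the unique extension of Step 2 in the second.

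Fix a generic $S_0$ and an element of $\mathbb H(S_0)$. For generic $Z\in\mathbb P^{m+1}$, we assign matching values to all $m$-subsets $S$ of $S_0\cup Z$, by induction on the distance $d=|S\setminus S_0|$. This is a special case of Maurer's homotopy argument [16].

The neighbors of $S$ at distance $d-1$ are the sets $S-a+b$ with $a\in S\setminus S_0$ and $b\in S_0\setminus S$. Two of them with the same $a$ or the same $b$ form a triangle with $S$. So all of them induce the same value at $S$.

Next, let $Y+a$ and $Y+a'$ both be at distance $d$. They have a common neighbor at distance $d-1$. If $a,a'\notin S_0$, take $Y+b$ with $b\in S_0\setminus Y$. If $a,a'\in S_0$, take $Y-y+a+a'$ with $y\in Y\setminus S_0$. Hence their values match, which completes the induction.

The value at $S\subseteq Z$ can be computed by replacing the entries of $S_0$ with those of $S$, in any order. It therefore depends only on $S$, and does so rationally. We have built a coherent family with a prescribed value at $S_0$, and Step 1 gives surjectivity.

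**Step 5: proof of (ii).** The action of $G_0$ on $\mathbb H$ is continuous. To see this near a given $g_0$, choose $S_0$ so that evaluation at $S_0$ is injective and a basis of $\mathbb H$ is defined near $g_0^{-1}S_0$. The values at $S_0$ of the translated basis are then continuous in $g$.

By Weyl's theorem, $\mathbb H\to\mathbb U^*$ has an equivariant linear section $h\mapsto(h;\psi^h)$. Define $P_x(S)$ by $h(P_x(S)w)=\psi^h_x(S)(w)$ for all $h$. Properties (a), (b) and (c) restate membership in $\mathbb H(S)$, matching and equivariance.

**Step 6: proof of (iii).** For $y\in Y$, (5) and (a) show that the range of $P_y(Y+x)$ is the image of $\mathbb W(Y)$. By (b), this image does not depend on $x$. The exchange principle gives $\mathbb F$, and its dimension bound and equivariance follow from (a) and (c). Finally, extend $I$ to an $m$-tuple $S$. For $x\notin I$, the map $P_x(S)$ vanishes on $\mathbb W(I)$, so (a) gives the inclusion. ∎

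We now show that the splitting commutes with $\mathfrak g$. The condition on the rank is

$$(1+\theta)\,r+(2+\theta)\,\ell\le s.\tag{9}$$

**Proposition 4.3.** *Assume (9), and let $\mathcal X=\Phi(x_1,\dots,x_r)$ with generic parameters. There are admissible maps $P_1,\dots,P_r$ on $\mathbb K(\mathcal X)$ such that $P_i\phi(x_i)=\phi(x_i)$ and $P_i\phi(x_j)=0$ for $j\ne i$.*

*Proof.* For $I\in\mathbb P^r$, put $\mathbb W(I)=\mathbb K(\Phi(I))$, and let $\mathbb W'(I)$ be the span of $\mathfrak g\mathbb W(I)$. Taking coefficients with respect to $g$ and $Y$ in (3) shows that $\mathbb W(I)$ is the kernel of a polynomial matrix. So both families are rational. They are equivariant because (3) ranges over all $g$ and $\xi$.

We have $\mathbb W\subseteq\mathbb W'$, since an element of $\mathfrak g$ acts as the identity. For $|S|=s$, taking $g$ to be the identity and $Y=S\setminus I$ in (3) shows that the nonzero vector $\nabla f_1(\Phi(S))$ is orthogonal to $\mathbb W'(S)$. Thus $\mathbb W$ and $\mathbb W'$ are systems in $\mathbb V$.

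Choose $m$ by Lemma 4.1. Condition (9) says that $s-r-2\ell\ge\theta(r+\ell)$. By (7) and Lemma 4.2(i), the space $\mathbb H_0$ of the system $\mathbb W$ satisfies

$$\dim\mathbb H_0<M/\theta.\tag{10}$$

Apply Lemma 4.2(ii) to the larger system $\mathbb W'$, obtaining maps $P_x(S):\mathbb W'(S)\to\mathbb V$. Define

$$Q_x(S):\mathbb W(S)\to\operatorname{Hom}(\mathfrak g,\mathbb V),\qquad (Q_x(S)w)(\xi)=P_x(S)(\xi w)-\xi P_x(S)w.$$

By (a), these maps sum to zero, and $Q_x(S)$ vanishes on $\mathbb W(S-x)$. They also inherit (b) and (c). Therefore

$$\eta\longmapsto\big(0;(\eta\circ Q_x(S))_{x\in S}\big)$$

is a $G_0$-equivariant linear map from $\operatorname{Hom}(\mathfrak g,\mathbb V)^*$ to $\mathbb H_0$. On each irreducible summand it is zero or injective, and Lemma 2.1 and (10) exclude injectivity. Hence every $Q_x(S)$ is zero, that is,

$$P_x(S)(\xi w)=\xi P_x(S)w\qquad(\xi\in\mathfrak g,\ w\in\mathbb W(S)).\tag{11}$$

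Extend $(x_1,\dots,x_r)$ to a generic $m$-tuple $S$, and let $P_i$ be the restriction of $P_{x_i}(S)$ to $\mathbb K(\mathcal X)$. It is admissible by (11). Since $m-1\ge r$, the term $\phi(x_j)$ lies in $\mathbb W(S-x)$ for every entry $x\ne x_j$. Property (a) gives the stated values. ∎

**Theorem 4.4.** *Let $\phi$ be a rigid term model, and let $f$ be any equation for $\Sigma_s$ of degree at most $\delta$. The preprocessing of Algorithm 1 succeeds with probability one. After it, for every $r\ge1$ satisfying (9) and generic $(x_1,\dots,x_r)$, the algorithm on input $\Phi(x_1,\dots,x_r)$ returns $r$ and the terms $\phi(x_1),\dots,\phi(x_r)$ with probability one.*

*It uses $O(M^2\delta^2)$ evaluations of $f$, $O(M^2)$ evaluations of $\phi$ at random points, $(M\delta)^{O(1)}$ further operations, and one diagonalization of an $r\times r$ matrix.*

*Proof.* Lemma 3.2 justifies the preprocessing. It also shows that the value tested in step 1 is zero for $r+t\le s$ and generically nonzero for $r+t=s+1$. So step 1 finds $r$.

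In step 2, suppose that the equations drawn so far have a solution $w\notin\mathbb K(\mathcal X)$. For some $\xi$, the expression in (3) is then a nonzero polynomial in $(g,Y)$, and the next pair excludes $w$ with probability one. Thus $M$ pairs suffice.

Let $\alpha$ be admissible. If $\xi\phi(x_i)=0$, then (4) gives $\xi\,\alpha\phi(x_i)=0$. By rigidity, $\alpha\phi(x_i)=\lambda_i\phi(x_i)$ for a real number $\lambda_i$. By Proposition 4.3, the linear map $\alpha\mapsto(\lambda_1,\dots,\lambda_r)$ is onto $\mathbb R^r$. For the random $\alpha$ of step 3, the $\lambda_i$ are therefore distinct with probability one. The terms are then linearly independent, and

$$\alpha^j\mathcal X=\sum_{i=1}^r\lambda_i^j\,\phi(x_i).$$

By the Vandermonde determinant, the space in step 4 is the span of the terms. The components of $\mathcal X$ in its eigenspaces are exactly the terms.

A partial derivative of $f_1$ at $v$ is the coefficient of $t^{\mu-1}u$ in $f(v+t\mathcal E+u\mathbf e)$, where $\mathbf e$ is a coordinate vector. Interpolation finds it from $(\delta+1)^2$ values of $f$. Step 2 needs $M^2$ such derivatives and at most $Ms$ random terms, and $s<M$. The remaining work is linear algebra of size polynomial in $M$. ∎

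**Remark (limits of the statement).** For $n\times n$ matrices, rank-one terms form a rigid model, and the determinant is an equation with $s=\sqrt M-1$. Yet a sum of two terms does not determine them. So the additive term in (9) cannot be replaced by $o(\sqrt M)$. Rigidity cannot simply be dropped either: if each term is a sum of two free rank-one tensors, the summands can be regrouped.

**Remark (an efficient equation satisfying the hypothesis).** In $\operatorname{Sym}^{2h}\mathbb R^n$, take the terms $\mathbf a_1^{e_1}\cdots\mathbf a_p^{e_p}$ with $p\le n$. The square matrix of order-$h$ partial derivatives has size $\binom{n+h-1}{h}$ and is generically invertible. On one term its rank is at most $\prod_{i\ge2}(e_i+1)$. For fixed $n,e_2,\dots,e_p$ and growing $h$, its determinant is thus an equation with $s=\Theta(M)$. Algorithm 1 then recovers $\Theta(M)$ generic terms in polynomial time.

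## 5 Applications

### 5.1 CP decomposition

**Corollary 5.1.** *For the CP model on ordinary tensors, suppose that $2r+3\ell\le s$ in Theorem 4.4. Then the input has CP rank $r$, and the output is its unique decomposition with $r$ terms. After normalizing the first $N-1$ factors and appending zero terms, it is a global minimizer of (1).*

*Proof.* Step 1 finds $Y\in\mathbb P^{s+1-r}$ with $f_1(\mathcal X+\Phi(Y))\ne0$, so $\mathcal X$ is not a sum of fewer than $r$ terms. The terms of any $r$-term decomposition are therefore nonzero, and they lie in $\mathbb K(\mathcal X)$. Every nonzero rank-one tensor satisfies (2), so they are eigenvectors of $\alpha$. Since $\mathcal X$ has nonzero components in $r$ distinct eigenspaces, they are these components. ∎

For odd $N$, the loss $\sqrt M=n^{N/2}$ exceeds the rank that unfoldings reach. To close this gap we use the following lemma, which is essentially due to Taveira Blomenhofer and Casarotti [19]. We include its proof.

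**Lemma 5.2.** *Let $\mathbb O(x)\subseteq\mathbb V$ be a rational $G_0$-equivariant family of dimension $\omega\ge1$. If $(r+\omega)\omega\le M$, then the sum $\mathbb O(x_1)+\cdots+\mathbb O(x_r)$ is generically direct.*

*Proof.* Let $a_k$ be the generic dimension of $\mathbb O(x_0)\cap\sum_{i=1}^k\mathbb O(x_i)$. This sequence is nondecreasing and bounded by $\omega$. If the conclusion fails, then $a_{r-1}\ge1$, and so $a_k=a_{k+1}\ge1$ for some $k<r+\omega$.

By the exchange principle, the intersection for this $k$ depends only on $x_0$. The smallest subspace that contains it for generic $x_0$ is nonzero and invariant, so it is $\mathbb V$. But that subspace lies in $\sum_{i=1}^k\mathbb O(x_i)$, whose dimension is at most $k\omega<M$. ∎

**Theorem 5.3.** *Let $N\ge3$ and $n\ge2\cdot4^N$. Let $f$ be a nonzero polynomial of degree at most $\delta$ that vanishes on the tensors of CP rank at most $s$ in $(\mathbb R^n)^{\otimes N}$. Then a generic tensor of any rank $r\le2^{-N-6}s$ can be decomposed, with probability one, using $(M\delta)^{O(1)}$ operations and evaluations of $f$.*

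*Proof.* Put $b=n^{\lfloor N/2\rfloor}$.

**Case 1: $s\le2^{N+2}b$.** Here $r\le b/16$, and $f$ is not needed. We use [11, Theorem 2]: if an irreducible conic variety spans $\mathbb R^K$ and is cut out by $p$ independent quadrics, then up to $p/K$ generic points on it can be recovered, up to scale, from their span in polynomial time.

Apply this to the rank-one tensors in the first $\lceil N/2\rceil$ modes. Then $K=n^{\lceil N/2\rceil}$ and $p\ge\binom n2\binom{K/n}2$, so $p/K\ge K/16\ge r$. Since $r\le b$, the required span is the column space of the corresponding unfolding. A linear system then gives the remaining factors.

**Case 2: $s>2^{N+2}b$ and $N$ is even.** Now $\ell\le2b$, so $2r+3\ell\le s$ and Theorem 4.4 applies.

**Case 3: $s>2^{N+2}b$ and $N$ is odd.** Now $M=nb^2$. The proof of Theorem 4.4 uses (9) only through Proposition 4.3, so it suffices to establish the conclusion of that proposition.

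Take $\mathbb W$ and $\mathbb W'$ as in its proof. Let $\mathbb W_j\subseteq(\mathbb R^n)^{\otimes(N-1)}$ be the span of the mode-$j$ slices of the elements of $\mathbb W$. Placing $\mathbb R^n$ in mode $j$, we have

$$\mathbb W\subseteq\mathbb R^n\otimes\mathbb W_j\subseteq\mathbb W'.$$

So $\mathbb W_j$ is a system in an irreducible representation of dimension $b^2$. Apply Lemma 4.1 with both systems equal to $\mathbb W_j$, noting that $\ell_H\le2b$ and $r+4b\le s/2$. Lemma 4.2(iii) then gives an equivariant family $\mathbb F_j$ with

$$\dim\mathbb F_j(x)<\frac{2b^2}{s},\qquad\mathbb K(\mathcal X)\subseteq\sum_{i=1}^r\mathbb R^n\otimes\mathbb F_j(x_i).\tag{12}$$

Let $t$ be the largest integer with $(n-1)^t\le2b^2/s$. Every tensor has rank at most $b^2$, so $s<b^2$ and $t\ge0$. Also $2b^2/s<2^{-N-1}b<(n-1)^{(N-1)/2}$, so $t+1\le(N-1)/2$.

Write $x=(\mathbf a^{(1)},\dots,\mathbf a^{(N)})$. Equivariance holds by continuity wherever the rational family $\mathbb F_j$ is regular. Hence $\mathbb F_j(x)$ is invariant under the stabilizer of $x$, which contains $\prod_kSL\big((\mathbf a^{(k)})^\perp\big)$. Under this group, $(\mathbb R^n)^{\otimes(N-1)}$ is a sum of pairwise nonisomorphic irreducible subspaces. Each has $(\mathbf a^{(k)})^\perp$ in some set $J$ of modes and $\mathbb R\mathbf a^{(k)}$ in the others, and has dimension $(n-1)^{|J|}$. By (12), only those with $|J|\le t$ occur in $\mathbb F_j(x)$.

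Let $\mathbb O(x)$ be the span of the rank-one tensors that differ from $\phi(x)$ in at most $t+1$ modes. We have shown that $\mathbb R^n\otimes\mathbb F_j(x)\subseteq\mathbb O(x)$ for every $j$. The dimension $\omega$ of $\mathbb O(x)$ satisfies

$$\omega\le2^N(n-1)^{t+1}\le2^N\min\{b,\ 2M/s\}.$$

Hence $\omega^2\le4^NM/n\le M/2$ and $r\omega\le M/32$. By Lemma 5.2, the sum of the $\mathbb O(x_i)$ is direct. Let $P_i$ be the projection of this sum onto its $i$-th summand.

For $w\in\mathbb K(\mathcal X)$, directness and (12) give $P_iw\in\mathbb R^n\otimes\mathbb F_j(x_i)$ for every $j$. This space is preserved by every $\xi$ acting in mode $j$. Thus $\xi P_iw\in\mathbb O(x_i)$ for all $\xi\in\mathfrak g$, and $P_i(\xi w)=\xi P_iw$. The restrictions of the $P_i$ to $\mathbb K(\mathcal X)$ are admissible and take the required values on the terms. ∎

**Remark.** Theorem 5.3 can be read as a barrier. Fix $N$, and suppose that generic tensors of rank $r(n)$ cannot be decomposed in polynomial time. Then rank $2^{N+6}r(n)$ has no equations of polynomial degree that can be evaluated in polynomial time. Wein [21] gives evidence that decomposition is hard well beyond $n^{N/2}$, even for random components. For even $N$, hardness at $n^{N/2+\epsilon}$ for every $\epsilon>0$ would make the minors of an unfolding optimal among such equations, up to a factor $n^{o(1)}$ in the rank.

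### 5.2 Rank estimators

An *algebraic computation tree* is a finite program that applies $+,-,\times,\div$ to input entries, real constants and earlier results, and branches on signs. It *separates $s$ from $s'>s$* if it answers "low" on $\Phi(S)$ for almost every $S\in\mathbb P^s$, and "high" on $\Phi(S')$ for almost every $S'\in\mathbb P^{s'}$.

This is a weak requirement. Let $C\ge1$ be an integer, and suppose that an estimator returns a number between $k$ and $Ck$ on almost every sum of $k$ terms, for $k=s$ and $k=Cs+1$. Comparing its output with $Cs$ separates these two values.

**Theorem 5.4.** *Suppose that a tree of depth $\tau$ separates $s$ from some $s'>s$ in a rigid term model.*

*(i) Some equation for $\Sigma_s$ can be evaluated with $O(\tau)$ additions, subtractions and multiplications.*

*(ii) There is a randomized algorithm with input $(\mathcal X,\varepsilon)$ that uses one diagonalization and $(M\tau)^{O(1)}$ operations and evaluations of $\phi$, with the following property. Let $r$ satisfy (9). For almost every sum $\mathcal X$ of $r$ terms and almost every choice of the random numbers, it returns $r$ for all sufficiently small $\varepsilon>0$, and returns the terms with error $O(\varepsilon)$ as $\varepsilon\to0$.*

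*Proof.* (i) Carrying numerators and denominators separately removes divisions at constant overhead, so we may assume that all tests are polynomials. Choose $S\in\mathbb P^s$ on which the answer is "low", and such that every test vanishing at $\Phi(S)$ vanishes on all of $\Sigma_s$. Almost every $S$ qualifies.

Suppose that every test on the path of $\Phi(S)$ that vanishes there is the zero polynomial. Then a neighborhood of $\Phi(S)$ in $\mathbb V$ follows the same path. Adding $s'-s$ small terms shows that this neighborhood has a nonempty open preimage in $\mathbb P^{s'}$, which contradicts separation. So some test on the path is an equation $f$ for $\Sigma_s$.

(ii) The degree of $f$ may be exponential in $\tau$. We therefore replace interpolation by a perturbation, as Bürgisser does for factors of high multiplicity [2]. Take $S$, $\mathcal E$, $\mu$ and $f_1$ from Lemma 3.2, and put

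$$\Gamma_\varepsilon(v)=\frac{\varepsilon\,\nabla f(v+\varepsilon\mathcal E)}{f(v+\varepsilon\mathcal E)}.$$

This vector costs $O(M\tau)$ operations. As $\varepsilon\to0$, the number $\langle\Gamma_\varepsilon(v),\mathcal E\rangle$ tends to the order of the zero of $u\mapsto f(v+u\mathcal E)$ at $0$.

At the points tested in step 1 of Algorithm 1, this order is at least $\mu$ when $r+t\le s$. It is generically at most $\mu-1$ when $r+t=s+1$. Comparing with $\langle\Gamma_\varepsilon(\Phi(S)),\mathcal E\rangle-\frac12$ therefore finds $r$ for small $\varepsilon$.

Let $c(v)$ be the coefficient of $u^\mu$ in $f(v+u\mathcal E)$. It is almost surely nonzero at the points $v\in\Sigma_s$ used in step 2. All derivatives of $f$ of order below $\mu$ vanish at these points, so

$$\Gamma_\varepsilon(v)=\frac{\nabla f_1(v)}{c(v)}+O(\varepsilon).$$

The factor $1/c(v)$ does not change the equations in (3).

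Run with the exact vectors $\nabla f_1(v)/c(v)$, the rest of Algorithm 1 consists of arithmetic operations, zero tests, and the diagonalization of a matrix with distinct real eigenvalues. Run it with $\Gamma_\varepsilon(v)$ instead, replacing each test $z=0$ by $z^2\le\varepsilon$. By induction over the operations, for small $\varepsilon$ the two runs take the same branches and their intermediate values differ by $O(\varepsilon)$. Spectral projections of simple eigenvalues depend smoothly on the matrix, so the outputs also differ by $O(\varepsilon)$. ∎

The constant in $O(\varepsilon)$ depends on the input, the tree and the random numbers, and we do not bound it. When the tests have polynomial degree, part (i) and Theorem 4.4 give the terms exactly.

## 6 Conclusions

We have shown that a single equation for sums of $s$ terms suffices to decompose generic sums of $s/4-O(\sqrt M)$ terms, in every rigid term model and in every order. For ordinary tensors the range is $s/2-O(\sqrt M)$. For CP decomposition of large cubical tensors of fixed order, only a constant factor in the rank is lost. Within these ranges, an efficient algebraic rank estimator yields an efficient decomposition algorithm. This gives a complexity-theoretic reason to treat the two tasks together, as proposed in [20].

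The results concern generic exact data, and estimators that are correct for almost every choice of components, however weak some of them are. They do not cover statistical estimators that rely on typical component sizes. They are reductions, and do not by themselves extend the range of ranks for which CP decomposition of fixed order is known to be efficient. Quantitative stability under noise and the best constants in (9) remain open.
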